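# The Optimal Cost of Preventing Gradient Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A client in federated learning must share a gradient that is useful for training but does not allow its data to be reconstructed. We study the least variance that this requires, among all unbiased defenses and against the best attacker. For an arbitrary model and one example of entropy $H$, we bound this variance on both sides by squared summing norms of the gradient map. For a randomly initialized deep ReLU network of width $w$, batch size $B$ and tolerated reconstruction rate $\gamma$, we show that it equals
$$\min\Big\{\frac B\gamma,\ \ B+\frac{w^2}{H},\ \ \frac{Bw}{H}+\frac{w^2}{H^2}\Big\}$$
up to a factor $O(\log^4w)$. The first two terms come from subsampling and isotropic gradient noise. The third comes from an efficient defense that perturbs neurons instead of parameters. Unbiased defenses that randomize each parameter independently cannot beat isotropic noise by more than logarithmic factors, however they adapt to the data.

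## 1 Introduction

Federated learning (McMahan et al., 2017) lets clients train a model by sharing gradients while their examples stay local. Gradient reconstruction attacks (Zhu et al., 2019; Geiping et al., 2020) can recover the examples from these gradients. Clients therefore perturb what they share, and training slows down.

Chen, Gürsoy and Lei (2024) asked for the best such perturbation for a given model. They bounded the reconstruction error with the Bayesian Cramér–Rao inequality, and chose a noise level or pruning decision for each parameter to maximize the bound. As they point out, the bound is not tight. Their optimization is also confined to two families of defenses. This leaves open how much utility must be lost, and whether tuning individual parameters is the right way to limit the loss.

In this work, we optimize over every unbiased defense and measure privacy by the actual success of the best attack. Our contributions are:

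- We prove a reconstruction inequality that holds for all defenses (Theorem 1). It characterizes the optimal single-example variance for an arbitrary model, up to constants and a logarithmic change in the entropy (Theorem 2).
- We analyze Neuron Noise, an efficient defense (Theorem 3). Together with two standard defenses, it attains the optimal trade-off for random deep ReLU networks, up to logarithmic factors (Theorem 4).
- We show that on these networks, adapting the noise to each parameter gains at most logarithmic factors in the worst case over data distributions (Theorem 5). Neuron Noise gains a factor of order $\min\{H,w/B\}$.

Section 2 gives the setting. Section 3 develops the general bounds and the algorithm, and Section 4 treats ReLU networks. Proofs are in Appendix A.

### 1.1 Related Works

Liu et al. (2024) obtained matching reconstruction bounds for specified defenses on random two-layer networks. Bhowmick et al. (2018) and Balle et al. (2022) showed that differential privacy prevents reconstruction even with a large budget. Our privacy criterion, and the changes of measure that verify it, follow those two papers.

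Cairney-Leeming et al. (2026) located the critical budget at the dimension of the data. Their converse concerns output perturbation in linear regression. Levi and Dagan (2026) reconstruct data from accurate learners under hard distributions of polynomial support. Our converses concern a given model, allow exponential support, and assume no form of differential privacy.

Asi et al. (2022) found the optimal unbiased locally private mechanism for the Euclidean ball. For general domains, Nikolov and Tang (2023), building on Edmonds et al. (2020), proved that correlated Gaussian noise is nearly optimal among unbiased mechanisms with small budgets. Their Euclidean error parameter is, up to a constant, the case $p=2$ of the summing norm used below. Preventing reconstruction corresponds to large $p$.

Neuron Noise multiplies two noisy sketches. This is a sign version of the Gaussian mixing estimator used for private regression by Lev et al. (2025), which descends from Blocki et al. (2012). Merging outer products with random signs also appears in Tallec and Ollivier (2018). Our contribution is the use of this estimator on the factors of backpropagation, the choice of sketch size, and the proof of optimality.

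The proof of Theorem 1 adapts decoupling arguments from covariance estimation (Bourgain, 1999; Adamczak et al., 2010; Tikhomirov, 2018).

## 2 Preliminaries

**Notations.** Examples lie in $\mathcal X\subset\mathbb R^m$, and $g(x)=\nabla_\Theta L(x,\Theta)\in\mathbb R^d$ is the gradient at fixed, public parameters $\Theta$. The map $g$ is bounded and measurable. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. For a random vector, $\operatorname{Var}(y)=\mathbb E\|y-\mathbb Ey\|^2$. Logarithms are natural.

### 2.1 Federated Learning and Defenses

A client draws a batch $x_1,\dots,x_B$ independently from a distribution $\mathcal D$. Its gradient is $G=\sum_bg(x_b)$. A *defense* $S$ is any randomized map from the batch to a vector $y\in\mathbb R^d$. It is *unbiased* if $\mathbb E[y\mid x_1,\dots,x_B]=G$.

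The attacker knows $g$, $\mathcal D$ and $S$, and observes $y$. Our lower bounds also apply when the server decodes $y$ from some other message, because an attacker at the server can do the same.

### 2.2 Summing Norms

Let $|\theta|_g=\sup_{x,x'}\langle\theta,g(x)-g(x')\rangle$. For $p\ge1$, the *$p$-summing norm* $\Pi_p(g)$ is the least constant such that every finite family $(\theta_k)$ satisfies
$$\sum_k|\theta_k|_g^p\le\Pi_p(g)^p\sup_{\|A\|\le1}\sum_k|\langle\theta_k,A\rangle|^p .$$
It is finite and nonincreasing in $p$. Pietsch's domination theorem (Diestel et al., 1995, Theorem 2.12) provides a random vector $Z$ in the unit ball such that
$$|\theta|_g\le\Pi_p(g)\,\|\langle\theta,Z\rangle\|_{L^p}\qquad\text{for all }\theta. \tag{1}$$

Only Theorem 2 uses the following assumption. It holds, for example, when $g$ is continuous and $\mathcal X$ has no isolated points.

**Assumption 1 (No isolated gradients).** For every $x\in\mathcal X$ and $\delta>0$, infinitely many $x'\in\mathcal X$ satisfy $\|g(x')-g(x)\|\le\delta$.

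## 3 Methodology

We first bound what a message can convey without permitting reconstruction. We then convert this into a bound on utility and construct matching defenses.

### 3.1 The Reconstruction Rate Bound

**Definition 1.** An attack outputs $B$ candidates $R_1(y),\dots,R_B(y)$. The *reconstruction rate* at resolution $\tau\ge0$ is
$$\operatorname{Rec}_\tau=\sup_R\ \frac1B\sum_{b=1}^B\mathbb P\Big(\min_j\|R_j(y)-x_b\|\le\tau\Big).$$
A distribution has *entropy $H$ at resolution $\tau$* if every closed ball of radius $\tau$ has probability at most $e^{-H}$.

Every attack has mean squared error at least $(1-\operatorname{Rec}_\tau)\tau^2$ per example, even after each example is matched with its nearest candidate.

To bound the rate from below, we attach a test vector to each possible example. We then ask how well the sum of the batch's test vectors can be predicted from $y$.

**Theorem 1 (Reconstruction Inequality).** *Let $M\ge2$ and $p\ge6\log M$. Let $h$ be a bounded random vector in $\mathbb R^d$, and put $\varphi(A)=\|\langle A,h\rangle\|_{L^p}$. Draw independent copies $h_1,\dots,h_M$, and let $K=\max_i\|h_i\|$. With probability at least $1-2/M$, the following holds for all distinct points $x^{(1)},\dots,x^{(M)}$, all $B\le M$, and all defenses.*

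*Let $\mathcal D$ be uniform on these points. Let $N_i$ count the occurrences of $x^{(i)}$ in the batch, let $\bar N_i=\mathbb E[N_i\mid y]$, and define*
$$\mathcal Z(y)=\Big\{\sum_i\alpha_ih_i:\ 0\le\alpha_i\le\bar N_i\Big\},\qquad \Lambda=\mathbb E\max_{A\in\mathcal Z(y)}\|A\|^2 .$$
*Then*
$$\Lambda\le6K^2B\operatorname{Rec}_0+22B\ \mathbb E\max_{A\in\mathcal Z(y)}\varphi(A). \tag{2}$$

**Remark 1.** The set $\mathcal Z(y)$ contains the best prediction of $\sum_iN_ih_i$. A large prediction must therefore come from exact recovery of examples or from large one-dimensional moments of $h$. The defense may be designed after the test vectors are drawn.

### 3.2 Training Utility

Let $\bar g=\mathbb E_{\mathcal D}\,g$, and suppose the population loss is $\beta$-smooth. For an unbiased defense, the update $\Theta-\eta y/B$ decreases the loss in expectation by at least
$$\eta\|\bar g\|^2-\frac{\beta\eta^2}{2}\Big(\|\bar g\|^2+\frac{\operatorname{Var}(y)}{B^2}\Big).$$
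Equality holds when the Hessian is $\beta I$. We therefore take $\operatorname{Var}(y)$ as the cost. The second-order utility of Chen et al. charges only noise parallel to the gradient, so it would give a general defense unlimited free noise in all other directions.

**Definition 2.** The *optimal variance* is
$$V^*_{B,\tau}(H,\gamma)=\sup_{\mathcal D}\ \inf_S\ \operatorname{Var}(y).$$
Here $\mathcal D$ has entropy $H$ at resolution $\tau$, and $S$ is unbiased with $\operatorname{Rec}_\tau\le\gamma$.

This definition allows the defense to depend on $\mathcal D$. Our constructions use only its entropy.

In the setting of Theorem 1, define
$$\kappa=\frac1M\sum_i\langle g(x^{(i)})-\bar g,h_i\rangle,\qquad T=\sum_i(N_i-\mathbb EN_i)h_i .$$
Unbiasedness and independence of the examples give
$$B\kappa=\mathbb E\langle y-\mathbb Ey,T\rangle=\mathbb E\Big\langle y-\mathbb Ey,\sum_i\bar N_ih_i\Big\rangle .$$
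Since $\mathbb E\|T\|^2\le BK^2$, the Cauchy–Schwarz inequality yields
$$\operatorname{Var}(y)\ge\frac{B^2\kappa^2}{\min\{\Lambda,\ BK^2\}} . \tag{3}$$

### 3.3 Optimal Defense for an Arbitrary Model

By (2) and (3), good test vectors correlate with the gradient and have small one-dimensional moments. Finding the best ones leads to the summing norm. Its dual description (1) supplies a defense.

**Theorem 2 (Optimal Defense).** *Under Assumption 1, let $H\ge4$ and $4de^{-H}\le\gamma\le1/d$. Then*
$$10^{-4}\,\Pi_{7H}(g)^2\ \le\ V^*_{1,0}(H,\gamma)\ \le\ 16\,\Pi_q(g)^2,\qquad q=\frac{H-\log(1/\gamma)}{\log(4d)} .$$
*The upper bound holds at every resolution $\tau$.*

The defense samples a direction from a distribution determined by the model, reweighted according to the example. It need not be computationally efficient.

### 3.4 Algorithm Design

For neural networks, backpropagation provides the structure for an efficient defense. Suppose $g$ consists of matrix blocks $g^l$, each with at most $w$ rows and $w$ columns.

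**Algorithm 1: Neuron Noise**

**Input:** A batch, a noise scale $\sigma$, and a sketch size $r$.

**Output:** A defended gradient $y$, computed independently for each block $l$.

1. Write $g^l(x_b)=U_bV_b^\top$ by a singular value decomposition, placing the square roots of the singular values in both factors.
2. Form $U=[U_1,\dots,U_B]$ and $V=[V_1,\dots,V_B]$.
3. For $k=1,\dots,r$, independently draw a uniform sign vector $s_k$ and standard Gaussian vectors $\xi_k,\zeta_k$. Set
$$\tilde u_k=Us_k/\sqrt r+\sigma\xi_k,\qquad\tilde v_k=Vs_k/\sqrt r+\sigma\zeta_k .$$
4. Return $y^l=\sum_k\tilde u_k\tilde v_k^\top$.

For a dense layer, Step 1 only rescales the backpropagated error and the input activation to have equal norms.

**Theorem 3 (Neuron Noise).** *Suppose $\sum_l\|g^l(x)\|_*\le1$ for all $x$, and let $B\le e^{H/4}$. Take $\sigma^2=8/H$ and $r=\lceil B/(\sigma^2\sqrt d)\rceil$. Algorithm 1 is unbiased. For every distribution of entropy $H$ at resolution $\tau$, it satisfies*
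$$\operatorname{Rec}_\tau\le e^{-H/4},\qquad \operatorname{Var}(y)\le B+\frac{(32\sqrt d+16w)B}{H}+\frac{64d}{H^2}.$$
*The reconstruction bound holds for each example even if the attacker knows all the others.*

This guarantee covers any architecture and any weights that meet the norm bound. For dense networks of width $w$ with $B,H\le w$, the running time is within a constant factor of backpropagation.

**Remark 2.** Algorithm 1 satisfies zero-concentrated differential privacy (Bun and Steinke, 2016) with budget $4/\sigma^2$, so the usual composition rules apply. Isotropic gradient noise, as in DP-SGD (Abadi et al., 2016), has budget $2/\sigma^2$. Consider one unit rank-one gradient of size $1000\times1000$, with budget $1000$. Isotropic noise adds variance $2000$. Algorithm 1 with $r=1$ adds $(1+4)^2-1=24$.

## 4 Deep ReLU Networks

Let $\mathcal X$ be the unit sphere in $\mathbb R^m$, with $2\le m\le w$. Consider the network with $n\ge2$ hidden layers
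$$a_0=x,\qquad z_l=W_la_{l-1},\qquad a_l=\sqrt{2/w}\,(z_l)_+\in\mathbb R^w,\qquad f=\langle\omega,a_n\rangle .$$
All entries of $W_1,\dots,W_n$ and $\omega$ are independent standard Gaussians. The loss is $L=\log(1+e^{-Y(x)f(x)})$, for any measurable labeling $Y:\mathcal X\to\{\pm1\}$. The gradient is taken in all weights, with the ReLU derivative set to zero at the origin.

From now on, $c$ and $C$ denote positive constants depending only on the depth $n$.

### 4.1 The Optimal Trade-off

**Theorem 4 (Optimal Trade-off).** *Suppose $C\log(wB)\le H\le cm/\log w$. With probability at least $0.9$ over the weights, the following holds for every labeling, every $\tau\in[0,1/2]$ and every $\gamma\in[e^{-H/4},1]$:*
$$\frac{c\,\Psi}{\log^4w}\le V^*_{B,\tau}(H,\gamma)\le C\,\Psi,\qquad 
\Psi=\min\Big\{\frac B\gamma,\ B+\frac{w^2}H,\ \frac{Bw}H+\frac{w^2}{H^2}\Big\}.$$
*The three upper bounds are attained by subsampling, isotropic gradient noise and Neuron Noise, respectively.*

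For $\gamma\le H^2/w^2$, Neuron Noise is thus nearly optimal when $B\le w$, and isotropic noise is nearly optimal when $B\ge w$. Lowering $\gamma$ from $H^2/w^2$ to $e^{-H/4}$ changes the optimal variance by at most logarithmic factors.

The lower bound uses the kink of the ReLU. Rapid oscillations of the preactivations are nearly independent across neurons, even when $w$ is much larger than $m$. Because of the kink, they remain correlated with the gradient. They therefore make good test vectors for Theorem 1.

**Remark 3.** The lower bound also holds for biased defenses satisfying $\mathbb E\|\mathbb E[y\mid x_1,\dots,x_B]-G\|^2\le cB/\log^3w$.

### 4.2 Parameter-wise Defenses

Call a defense *parameter-wise* if the coordinates of $y$ are independent given the batch. The law of each coordinate may depend on the model and the batch in any way. This includes the global and locally optimal gradient noise of Chen et al., independent stochastic quantization, and independent random pruning with rescaling.

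**Theorem 5 (Limit of Parameter-wise Defenses).** *In the setting of Theorem 4, suppose also that $H\le cw/\log^4w$. With probability at least $0.9$ over the weights, every labeling admits a distribution of entropy $H$ at resolution $1/2$ with the following property. Every unbiased parameter-wise defense with $\operatorname{Rec}_0\le c/\log^3w$ has*
$$\operatorname{Var}(y)\ge\frac{c}{\log^6w}\Big(B+\frac{w^2}H\Big).$$

For example, take $B=1$, $m=w$ and $H=cw/\log^4w$. Every such defense has variance at least $cw/\log^2w$. Neuron Noise has variance $O(\log^8w)$, with an exponentially small reconstruction rate.

## 5 Discussion

A defense tailored to the model can improve on isotropic noise by a polynomial factor. On deep ReLU networks, this improvement requires dependence between the perturbations of different parameters. Perturbing the factors of backpropagation captures it up to logarithmic factors.

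The lower bounds concern a single message and the worst distribution of a given entropy, and their attacker is computationally unbounded. The converse in Theorem 2 is for exact recovery. Those in Section 4 hold at constant resolution, but only at initialization and fixed depth. Our variance bounds do not cover strongly biased defenses, such as aggressive deterministic pruning.

Reusing an example over many rounds divides the budget among them and reduces the advantage of Neuron Noise. We have not evaluated the algorithm empirically. Removing the logarithmic gaps and extending Theorem 2 to batches remain open.

## A MISSING PROOFS

### A.1 Proof of Theorem 1

**A property of the test vectors.** Let $\Gamma=\{M^{-2},2M^{-2},\dots,M\}$, which has $M^3$ elements. For coefficients $\alpha$, write $A_I=\sum_{i\in I}\alpha_ih_i$.

Fix disjoint sets $I,J$ of size $k\ge1$, and fix $\alpha\in\Gamma^I$. Given $(h_i)_{i\in I}$, the events $\langle A_I,h_j\rangle>e\varphi(A_I)$ for $j\in J$ are independent. By Markov's inequality, each has probability at most $e^{-p}\le M^{-6}$. There are at most $M^{5k}$ triples $(I,J,\alpha)$. Hence, except with probability $\sum_{k\ge1}M^{-k}\le2/M$, we have:

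> $(\star)$ If $I,J$ are disjoint, $1\le|I|\le|J|$ and $\alpha\in\Gamma^I$, then some $j\in J$ satisfies $\langle A_I,h_j\rangle\le e\varphi(A_I)$.

**A bound for each message.** Assume $(\star)$. Fix $y$, and let $\Phi=\max_{A\in\mathcal Z(y)}\varphi(A)$. Take $\alpha\le\bar N$ with entries in $\Gamma\cup\{0\}$. We claim that disjoint subsets $I,J$ of its support satisfy
$$\langle A_I,A_J\rangle\le e\Phi\sum_{i\in I\cup J}\alpha_i .$$
This is trivial if either set is empty. Otherwise assume $|I|\le|J|$, by symmetry, and remove from $J$ the index $j$ supplied by $(\star)$. Its contribution is at most $e\Phi\alpha_j$, so the claim follows by induction on $|I|+|J|$.

Split the support uniformly at random into $I$ and $J$. Since $\sum_i\bar N_i=B$,
$$\Big\|\sum_i\alpha_ih_i\Big\|^2=\sum_i\alpha_i^2\|h_i\|^2+4\,\mathbb E\langle A_I,A_J\rangle\le K^2\|\bar N\|^2+4eB\Phi .$$
Rounding arbitrary coefficients $0\le\alpha\le\bar N$ down to the grid changes the sum by at most $K/M$ in norm. Therefore
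$$\max_{A\in\mathcal Z(y)}\|A\|^2\le2K^2\|\bar N\|^2+8eB\Phi+2K^2/M^2. \tag{4}$$

**The attack.** Output the $B$ points with the largest $\bar N_i$. The expected sum of these $B$ values is the expected number of examples recovered, so it is at most $B\operatorname{Rec}_0$. Write
$$\bar N_i^2=\bar N_i\min\{\bar N_i,1\}+\bar N_i(\bar N_i-1)_+ .$$
The weights $\min\{\bar N_i,1\}$ lie in $[0,1]$ and sum to at most $B$. Thus the first terms sum to at most the total of the $B$ largest $\bar N_i$. By Jensen's inequality, the expected sum of the second terms is at most
$$\sum_i\mathbb E\,N_i(N_i-1)=B(B-1)/M.$$
Blind guessing gives $\operatorname{Rec}_0\ge B/M$. Hence $\mathbb E\|\bar N\|^2\le2B\operatorname{Rec}_0$ and $M^{-2}\le B\operatorname{Rec}_0$. Taking expectations in (4) proves (2). ∎

### A.2 Proof of Theorem 2

We may assume that $g$ is not constant.

**Lower bound.** Set $p=7H$ and $M=\lceil e^H\rceil\ge55$, so that $p\ge6\log M$. Take a finite family with $|\theta_k|_g>0$, normalized by
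$$\sup_{\|A\|\le1}\sum_k|\langle\theta_k,A\rangle|^p=1,$$
and let $\Pi^p=\sum_k|\theta_k|_g^p$. The supremum of $\Pi$ over such families is $\Pi_p(g)$.

Choose $g_k^\pm$ in the closure of $g(\mathcal X)$ with $\langle\theta_k,g_k^+-g_k^-\rangle=|\theta_k|_g$. Let $(\hat g,h)$ take each value $(g_k^\pm,\pm\theta_k/|\theta_k|_g)$ with probability $|\theta_k|_g^p/(2\Pi^p)$. Then
$$\mathbb Eh=0,\qquad\mathbb E\langle\hat g,h\rangle=\tfrac12,\qquad|h|_g=1,\qquad\varphi(A)\le\|A\|/\Pi .$$

Draw $M$ independent copies $(\hat g_i,h_i)$. Minkowski's inequality in $L^{p/2}$ gives $(\mathbb E\|h\|^p)^{1/p}\le\sqrt d/\Pi$. Thus $K\le e\sqrt d/\Pi$, except with probability $Me^{-p}\le M^{-5}$.

The variable $M^{-2}\sum_{i,j}\langle\hat g_i-\hat g_j,h_i\rangle$ is at most $1$ and has mean $(1-1/M)/2\ge0.49$. It therefore exceeds $1/3$ with probability greater than $1/5$. Fix an outcome on which this event, the bound on $K$, and Theorem 1 all hold.

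By Assumption 1, there are distinct points $x^{(i)}$ with $g(x^{(i)})$ so close to $\hat g_i$ that $\kappa\ge1/3$. Their uniform distribution has entropy $H$ at resolution $0$. If $\operatorname{Rec}_0\le\gamma\le1/d$, then (2) gives
$$\Pi^2\Lambda\le45+22\,\Pi\sqrt\Lambda .$$
Hence $\Pi\sqrt\Lambda\le24$, and (3) gives $\operatorname{Var}(y)\ge\Pi^2/72^2$. Take the supremum over families.

**Upper bound.** Put $\varepsilon=H-\log(1/\gamma)=q\log(4d)$, and note that $q\ge1$. Symmetrize the distribution in (1) for the index $q$, and mix it equally with the uniform distribution on $\{\pm e_1,\dots,\pm e_d\}$. Call the result $\mu$. For $Z\sim\mu$,
$$|\theta|_g\le2\Pi_q(g)\|\langle\theta,Z\rangle\|_{L^q}.$$

Consider the compact convex set
$$\mathcal K=\{\mathbb E[k(Z)Z]:\ 0\le k\le e^\varepsilon,\ \mathbb Ek(Z)=1\},$$
and let $s(\theta)=\max_{v\in\mathcal K}\langle\theta,v\rangle$. This set contains the mean of $Z$ conditioned on any event of probability at least $e^{-\varepsilon}$. In particular it contains every $\pm e_j$, so $s(\theta)\ge\|\theta\|/\sqrt d$. It also follows that $\mathbb P(\langle\theta,Z\rangle>s(\theta))<e^{-\varepsilon}$. By symmetry,
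$$\mathbb E|\langle\theta,Z\rangle|^q\le s(\theta)^q+2(4d)^{-q}\|\theta\|^q\le2s(\theta)^q .$$
Thus $|\theta|_g\le4\Pi_q(g)s(\theta)$ for every $\theta$.

Fix $x_0\in\mathcal X$. By the separation theorem, $g(x)-g(x_0)\in4\Pi_q(g)\mathcal K$ for every $x$. Let $k_x$ be the representing density of least $L^2(\mu)$ norm, which is a measurable choice. The defense draws $Z\sim k_x\mu$ and returns
$$y=g(x_0)+4\Pi_q(g)Z.$$
It is unbiased and has variance at most $16\Pi_q(g)^2$.

The joint law of $(x,Z)$ is at most $e^\varepsilon(\mathcal D\otimes\mu)$. Under the product law, any attack succeeds with probability at most $e^{-H}$. Hence $\operatorname{Rec}_\tau\le e^{\varepsilon-H}=\gamma$. ∎

### A.3 Proof of Theorem 3

Pad the factors with zero columns so that their sizes do not depend on the data.

**Utility.** Condition on the batch. Since $\mathbb E s_ks_k^\top=I$, we have $\mathbb Ey^l=UV^\top$, so the defense is unbiased.

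Let block $l$ have $d_l$ entries, and put $B_l=\|U\|^2=\|V\|^2$. Then $\sum_lB_l\le B$. A uniform sign vector satisfies $\mathbb E\|Us\|^2=B_l$ and $\mathbb E\|Us\|^4\le3B_l^2$, and the same holds for $V$. The $r$ summands are independent, so
$$\mathbb E\|y^l-UV^\top\|^2\le r\,\mathbb E\|\tilde u_1\|^2\|\tilde v_1\|^2\le\frac{3B_l^2}r+2B_lw\sigma^2+rd_l\sigma^4 .$$
Summing over blocks and substituting $r$ gives
$$\mathbb E\|y-G\|^2\le4B\sigma^2\sqrt d+2Bw\sigma^2+d\sigma^4.$$
Adding $\operatorname{Var}(G)\le B$ proves the variance bound.

**Reconstruction.** Fix $b$. Given the batch and the signs, the collection of all $\tilde u_k,\tilde v_k$ is Gaussian with covariance $\sigma^2I$. The columns of $U_b$ are orthogonal, as are those of $V_b$. For every choice of signs, the contribution of $x_b$ to the mean therefore has squared norm
$$2\sum_l\|g^l(x_b)\|_*\le2.$$

Let $P$ be the joint law of the batch, signs and noisy vectors. Let $Q$ be the same law with this contribution removed. The Gaussian likelihood ratio satisfies $\mathbb E_Q(dP/dQ)^2\le e^{2/\sigma^2}$.

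Under $Q$, the example $x_b$ is independent of everything else. Some candidate lands within distance $\tau$ of it with probability at most $Be^{-H}$. By Cauchy–Schwarz, the probability under $P$ is at most
$$\big(e^{2/\sigma^2}Be^{-H}\big)^{1/2}\le e^{-H/4}.$$

Finally, replacing one example moves the mean by squared distance at most $8$. This gives the budget $8/(2\sigma^2)$ in Remark 2. ∎

### A.4 Proof of Theorem 4

The hypotheses let us assume that $w$ is sufficiently large. Let $M=\lceil e^H\rceil$, and let $p$ be the least even integer with $p\ge7H$. Put $t=C_0\sqrt{\log w}$, where $C_0$ is a sufficiently large constant depending on $n$.

We use the following standard facts.

- Independent uniform points on the sphere satisfy $\mathbb P(\langle x,x'\rangle\ge1/2)\le e^{-m/8}$.
- If all entries of $u$ and $v$ are independent, centered and bounded by $1$, then $\|u^\top Av\|_{L^p}\le C(\sqrt p\|A\|+p\|A\|_{\rm op})$. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).
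- Independent positive semidefinite $w\times w$ matrices with $\|X_b\|_{\rm op}\le1$ satisfy $\mathbb E\|\sum_bX_b\|_{\rm op}\le2\|\sum_b\mathbb EX_b\|_{\rm op}+\log w$ (Tropp, 2015, Theorem 5.1.1).

We first show that the network keeps separated inputs apart.

**Lemma 1.** *Fix unit vectors with $\langle x,x'\rangle\le1/2$. With probability at least $1-Ce^{-cw}$, for every $l\le n$ the vectors $a_l(x)$ and $a_l(x')$ have norms in $[1/2,2]$ and form an angle of at least $c$.*

*Proof.* Condition on layer $l-1$, and let $\theta\ge c$ be the angle there. The variable $\|a_l(x)\|^2$ is an average of $w$ independent subexponential variables with mean $\|a_{l-1}(x)\|^2$. By Bernstein's inequality, it is within a factor $1\pm1/(2n)$ of this mean, except with probability $Ce^{-cw}$. The same holds for $x'$.

The part of $\|a_l(x)\|^2$ carried by neurons inactive at $x'$ has mean
$$\|a_{l-1}(x)\|^2\,\frac{\theta-\sin\theta\cos\theta}{\pi}\ge c.$$
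It is at least half its mean, except with probability $Ce^{-cw}$. It is also a lower bound on the squared distance from $a_l(x)$ to the line spanned by $a_l(x')$. Induction over the $n$ layers finishes the proof. ∎

Next we compare the phases of the last two hidden layers with independent uniform phases. Let $\vartheta(x)=t\,(z_n(x),z_{n-1}(x))\in\mathbb R^{2w}$, and let $\vartheta^*$ be uniform on $[0,2\pi]^{2w}$. Below, $\mathbb E_x$ averages over the sphere.

**Lemma 2.** *With probability at least $0.99$ over the weights, every trigonometric polynomial $P$ with integer frequencies of $\ell_1$ norm at most $2p$ satisfies*
$$|\mathbb E_xP(\vartheta(x))|\le32\,\|P(\vartheta^*)\|_{L^2}.$$

*Proof.* By Cauchy–Schwarz, Parseval's identity and Markov's inequality, it suffices to show that
$$\sum_{\|(k,k')\|_1\le2p}\mathbb E_W\big|\mathbb E_xe^{\mathrm i\langle(k,k'),\vartheta(x)\rangle}\big|^2\le10, \tag{5}$$
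where $k,k'\in\mathbb Z^w$. The sum has at most $(4w+1)^{2p}$ terms. Each term equals $\mathbb E\,e^{\mathrm i\langle(k,k'),\vartheta(x)-\vartheta(x')\rangle}$ for independent uniform $x,x'$.

Condition on $a=a_{n-2}(x)$ and $a'=a_{n-2}(x')$. They satisfy the conclusion of Lemma 1, except with probability $Ce^{-cm}$. Since $p\log w$ is a sufficiently small multiple of $m$, the exceptional event contributes at most $1$ to (5). Assume from now on that the conclusion holds. Then $s=\|a-a'\|\in[c,4]$.

For a standard Gaussian vector $\mathbf w$, put
$$\Delta=\langle\mathbf w,a\rangle_+-\langle\mathbf w,a'\rangle_+,\qquad\lambda=t^2\|k\|^2/w.$$
Integrating over $W_n$ produces the factor $\exp(-t^2\|k\|^2\|a_{n-1}(x)-a_{n-1}(x')\|^2/2)$, which is a product over the rows of $W_{n-1}$. The conditional expectation of the term is therefore
$$\prod_{j=1}^w\psi(k'_j),\qquad\psi(\nu)=\mathbb E\big[e^{\mathrm i\nu t\langle\mathbf w,a-a'\rangle}e^{-\lambda\Delta^2}\big].$$
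The norm and angle bounds give $\mathbb P(|\Delta|\ge c)\ge c$. Hence, for a constant $c_1>0$,
$$|\psi(\nu)|\le\psi(0)\le1-c_1\min\{\lambda,1\}.$$
Terms with $\lambda>1$ thus contribute at most $(4w+1)^{2p}e^{-c_1w}\le1$.

Suppose $\lambda\le1$. Write $\langle\mathbf w,a-a'\rangle=s\xi$, where $\xi$ has the standard normal density $\rho$, and define
$$\chi(\xi)=\rho(\xi)\,\mathbb E[e^{-\lambda\Delta^2}-1\mid\xi],\qquad\hat\chi(u)=\int e^{\mathrm iu\xi}\chi(\xi)\,d\xi .$$
Then $\psi(\nu)=e^{-\nu^2t^2s^2/2}+\hat\chi(\nu ts)$. With the orthogonal component of $\mathbf w$ fixed, $\Delta$ is $4$-Lipschitz in $\xi$ and $|\Delta|\le4|\xi|$. Thus $\chi$ is absolutely continuous, with $|\chi'(\xi)|\le C\lambda e^{-|\xi|}$.

Let $\delta=2\pi/(ts)\le1$. The periodic function $\delta\sum_{j\in\mathbb Z}\chi(\xi+j\delta)$ has Fourier coefficients $\hat\chi(\nu ts)$, and its derivative is bounded by $C\lambda$. Parseval's identity gives
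$$\sum_\nu(\nu ts)^2|\hat\chi(\nu ts)|^2\le C\lambda^2.$$
By Cauchy–Schwarz, $\sum_{\nu\ne0}|\hat\chi(\nu ts)|\le C\lambda/t$. For $C_0$ large enough, it follows that
$$\sum_{\nu\in\mathbb Z}|\psi(\nu)|\le1+\frac1w-\frac{c_1\lambda}2 .$$

The sum over $k'$ is therefore at most $\exp(1-c_1t^2\|k\|^2/2)$ in absolute value. Summing over $k$ gives at most
$$e\Big(\sum_{\nu\in\mathbb Z}e^{-c_1t^2\nu^2/2}\Big)^w\le e(1+1/w)^w\le e^2 .$$
The total is at most $e^2+2<10$, which proves (5). ∎

We can now construct the data distribution.

**Lemma 3.** *With probability at least $0.9$ over the weights, $\sum_l\|g^l(x)\|_*\le C$ for all $x$, and the following holds for every labeling. There are $M$ points at pairwise distances greater than $1$, and test vectors supported on the block of $W_n$ with entries bounded by $1/w$, such that $\kappa\ge c/\log^{3/2}w$ and every defense satisfies*
$$\Lambda\le CB\operatorname{Rec}_0+C\min\Big\{\frac{B^2H^2}{w^2},\ \frac{B^2H}{w^2}+\frac{BH\log w}w\Big\}. \tag{6}$$

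*Proof.* With probability at least $0.99$, all $\|W_l\|_{\rm op}$ and $\|\omega\|$ are at most $3\sqrt w$. Activations and backpropagated errors then have norm at most $C$. Each gradient block has rank at most one, so the nuclear norm bound follows.

**Test vectors.** Let $L'(x)=\partial L/\partial f$, and define
$$u_i(x)=\frac{\operatorname{sign}(\omega_i)\sin(tz_{n,i})}{\sqrt w},\qquad v_j(x)=-\frac{\cos(tz_{n-1,j})}{\sqrt w},\qquad h(x)=\operatorname{sign}(L'(x))\,uv^\top .$$
Place $h$ in the block of $W_n$. Applying Lemma 2 to $(u^\top Av)^p$, followed by the Hanson–Wright inequality at order $2p$, gives
$$\varphi(A)\le\frac Cw\big(\sqrt H\,\|A\|+H\|A\|_{\rm op}\big). \tag{7}$$
The same argument applied to $(u^\top Av)^2$, and Khintchine's inequality applied to $\langle\theta,u\rangle$ and $\langle\theta,v\rangle$, give
$$\|\mathbb E_xh\|,\quad\|\mathbb E_xuu^\top\|_{\rm op},\quad\|\mathbb E_xvv^\top\|_{\rm op}\ \le\ C/w . \tag{8}$$

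**Correlation with the gradient.** The block of $g$ corresponding to $W_n$ has entries $L'\sqrt{2/w}\,\omega_i\mathbf 1\{z_{n,i}>0\}\,a_{n-1,j}$. Hence $\langle g,h\rangle=2|L'|Q_1Q_2$, where
$$Q_1=\frac1w\sum_i|\omega_i|\mathbf 1\{z_{n,i}>0\}\sin(tz_{n,i}),\qquad Q_2=-\frac1w\sum_j(z_{n-1,j})_+\cos(tz_{n-1,j}).$$
Let $\rho_s$ be the density of $\mathcal N(0,s^2)$. Integration by parts gives, uniformly for $s\in[1/2,2]$,
$$\int_0^\infty\sin(tz)\rho_s(z)\,dz=\frac{\rho_s(0)}t+O(t^{-2}),\qquad-\int_0^\infty z\cos(tz)\rho_s(z)\,dz=\frac{\rho_s(0)}{t^2}+O(t^{-3}).$$
Given the layer preceding it, each of $Q_1,Q_2$ is an average of independent terms. On the event of Lemma 1 for that layer, these terms have bounded variance. By Chebyshev's inequality, each fixed $x$ has $Q_1\ge c/t$ and $Q_2\ge c/t^2$, except with probability $Ct^4/w$. By Markov's inequality, with probability at least $0.99$ the exceptional inputs have measure at most $Ct^4/w$.

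Also $\mathbb E_Wf(x)^2=1$. With probability at least $0.99$ we thus have $\mathbb E_xf^2\le100$, so $|f|\le15$ on more than half of the sphere. On that set, $|L'|\ge(1+e^{15})^{-1}$ for either label. Since $|\langle g,h\rangle|\le C$ everywhere,
$$\mathbb E_x\langle g,h\rangle\ge c/t^3 . \tag{9}$$
The four events used for the weights hold together with probability at least $0.9$, and none depends on the labeling.

**The distribution.** Draw $x^{(1)},\dots,x^{(M)}$ independently and uniformly from the sphere, and set $h_i=h(x^{(i)})$. Except with probability $M^2e^{-m/8}+Cw^2/M+2/M<1$, the following all hold:

- the pairwise distances exceed $1$;
- the empirical means of $h$, $uu^\top$, $vv^\top$ and $\langle g,h\rangle$ are within $1/w$ of their expectations, by Chebyshev's inequality;
- the conclusion of Theorem 1 holds.

Fix such points. Then (8) holds under their uniform distribution, with a larger constant. By (9), $\kappa\ge c/t^3-C/w\ge c/\log^{3/2}w$.

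**The bound on $\Lambda$.** Let $\mathbf U$ and $\mathbf V$ have columns $u(x_b)$ and $v(x_b)$. Fix $y$ and $A=\sum_i\alpha_ih_i\in\mathcal Z(y)$. Then $A=\mathbb E[\mathbf UD\mathbf V^\top\mid y]$, where $D$ is diagonal with $D_{bb}=\operatorname{sign}(L'(x_b))\,\alpha_i/\bar N_i$ when $x_b=x^{(i)}$. Since $\|D\|_{\rm op}\le1$, the matrix Chernoff bound and (8) give
$$\mathbb E\max_{A\in\mathcal Z(y)}\|A\|_{\rm op}\le\mathbb E\|\mathbf U\|_{\rm op}\|\mathbf V\|_{\rm op}\le C(\log w+B/w).$$
The left side is also at most $\sqrt\Lambda$. Substituting (7) into (2), with $K\le1$, we obtain
$$\Lambda\le6B\operatorname{Rec}_0+\frac{CB}w\Big(\sqrt{H\Lambda}+H\min\{\sqrt\Lambda,\ \log w+B/w\}\Big).$$
Solving this quadratic inequality with each term of the minimum gives (6). ∎

We now prove Theorem 4 on the event of Lemma 3.

**Lower bound.** A ball of radius $\tau\le1/2$ contains at most one of the $M$ points, so their uniform distribution has entropy $H$ at resolution $\tau$. If $\operatorname{Rec}_\tau\le\gamma$, then $\operatorname{Rec}_0\le\gamma$. Equations (3) and (6) give
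$$\operatorname{Var}(y)\ge\frac c{\log^4w}\min\Big\{\frac B\gamma,\ \frac{w^2}H,\ \max\Big\{\frac{Bw}H,\frac{w^2}{H^2}\Big\}\Big\}.$$
Equation (3) also gives $\operatorname{Var}(y)\ge cB/\log^3w$. Together these imply $\operatorname{Var}(y)\ge c\Psi/\log^4w$.

A bias of the size in Remark 3 changes $\mathbb E\langle y-\mathbb Ey,T\rangle$ by at most $B\kappa/2$, because $\mathbb E\|T\|^2\le B$. So (3) still holds with $\kappa/2$ in place of $\kappa$, which proves the remark.

**Upper bound.** Rescale $g$ by a constant so that Theorem 3 applies. The hypotheses ensure that $B\le e^{H/4}$, $H\le w$ and $d\le Cw^2$.

- Neuron Noise has $\operatorname{Rec}_\tau\le\gamma$ and variance at most $C(Bw/H+w^2/H^2)$.
- Adding $\mathcal N(0,(8/H)I_d)$ to $G$ gives variance at most $B+8d/H$. The change of measure in Appendix A.3 gives $\operatorname{Rec}_\tau\le e^{-H/4}\le\gamma$.
- Keeping each example independently with probability $\gamma/2$, and multiplying the resulting gradient by $2/\gamma$, gives variance at most $2B/\gamma$. A discarded example is independent of $y$, so $\operatorname{Rec}_\tau\le\gamma/2+Be^{-H}\le\gamma$. ∎

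### A.5 Proof of Theorem 5

Use the distribution and test vectors of Lemma 3. Write $V=\operatorname{Var}(y)$, which we may assume is finite. Let $X$ be the ordered batch, and let $X'$ be a conditionally independent copy of $X$ given $y$. Let $G'$ be the gradient of $X'$, and put $\Delta=G-G'$.

Let $s_k^2(X)$ be the variance of $y_k$ given the batch, and set
$$D_k=s_k^2(X)+s_k^2(X')+\Delta_k^2 .$$
Since $\mathbb E\|\Delta\|^2\le2\operatorname{Var}(G)$ and $V=\operatorname{Var}(G)+\mathbb E\|y-G\|^2$, we have $\mathbb E\sum_kD_k\le2V$.

**The two batches have similar message laws.** Let $P_X$ be the density of $y$ given $X$, with respect to a common dominating measure. Define the affinity $\mathcal A(X,X')=\int\sqrt{P_XP_{X'}}$. The probability of a particular pair $(X,X')$ is
$$M^{-B}\int\frac{P_XP_{X'}}{\sum_{X''}P_{X''}}\le M^{-B}\mathcal A(X,X').$$
Hence $\mathbb E[1/\mathcal A]\le M^B$, and Jensen's inequality gives $\mathbb E[-\log\mathcal A]\le B\log M$.

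For a parameter-wise defense, $\mathcal A=\prod_k\mathcal A_k$, where $\mathcal A_k$ is the affinity of the two densities $P_k,P_k'$ of coordinate $k$. Let $\mu_k$ be the midpoint of their means. By unbiasedness and Cauchy–Schwarz,
$$\Delta_k^2=\Big(\int(y_k-\mu_k)(P_k-P_k')\Big)^2\le\int\big(\sqrt{P_k}-\sqrt{P'_k}\big)^2\int(y_k-\mu_k)^2\big(\sqrt{P_k}+\sqrt{P'_k}\big)^2\le4(1-\mathcal A_k)D_k .$$
Using $1-\mathcal A_k\le-\log\mathcal A_k$ and the convention $0/0=0$, we conclude that
$$\mathbb E\sum_k\Delta_k^2/D_k\le4B\log M\le CBH. \tag{10}$$

**Comparison with the test vectors.** The vector $T$ from Section 3.2 is supported on $w^2$ coordinates. Each is a sum of $B$ independent centered variables, each ranging over an interval of length $2/w$. By Hoeffding's inequality, the entries with $|T_k|>2\sqrt{B\log w}/w$ contribute at most $B/w$ to $\mathbb E\|T\|^2$.

On the remaining entries, apply Cauchy–Schwarz with weights $D_k$ and use (10). On the large entries, use $\mathbb E\|\Delta\|^2\le CB$. This gives
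$$\mathbb E\langle\Delta,T\rangle\le\frac{CB\sqrt{HV\log w}}w+\frac{CB}{\sqrt w}.$$
By conditional independence of $X$ and $X'$,
$$\mathbb E\langle G'-\mathbb EG,T\rangle=\mathbb E\Big\langle G'-\mathbb EG,\sum_i\bar N_ih_i\Big\rangle\le C\sqrt{B\Lambda}.$$

The left sides of the last two displays sum to $B\kappa$. Divide by $B$, square, and apply (6). Using also $B\le CV\log^3w$, which follows from (3), we obtain
$$\frac1{\log^3w}\le C\Big(\operatorname{Rec}_0+\frac{H\log w}w+\frac{HV\log^3w}{w^2}\Big).$$
When the constant $c$ in the hypotheses is small enough, the first two terms on the right account for at most half of the left side. Hence $V\ge cw^2/(H\log^6w)$. Combining this with $V\ge cB/\log^3w$ proves the theorem. ∎
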